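# A Tight Factor of Two for Cumulative-Cost Anomaly Detection with Shared Evidence and Small Switching Latency

Claude

*Autonomous unpublished manuscript*

**Abstract:** A decision-maker probes a system of processes, and every abnormal process accumulates cost until its state is declared. Each declaration may be wrong with probability at most $\alpha$, and changing the probe causes a delay. We determine how close to the minimal cost a polynomial-time policy can come when one observation bears on several declarations. Our main model has independent anomalies, overlapping probes, prior probabilities bounded away from zero, and known light-tailed likelihood ratios. Let $\alpha$ be below a constant, and let the switching delay be at most a small multiple of $\log(1/\alpha)$. We give a polynomial-time policy whose cost is within a factor $2+\varepsilon$ of the optimum, whatever the size of the system. Unless NP = RP, no polynomial-time policy achieves $2-\varepsilon$. For costs proportional to an integer power $p$ of the detection time, the threshold is $p+1$. We also identify the optimal first-order cost of general finite models, and attain it efficiently within $p+1+\varepsilon$ once $\log(1/\alpha)$ exceeds a polynomial in the model parameters and the delay. With a known number of anomalies, single-process probes and constant cost rates, a minimum cut removes this factor, even for unequal costs and distributions.

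**Keywords:** anomaly detection; sequential testing; switching cost; hardness of approximation

## 1. Introduction

Suppose that some of $M$ processes are abnormal and that each abnormal process causes damage until it is identified. At every step a decision-maker selects one probe and receives a noisy observation, and moving to another probe takes extra time. The states are declared at separate times, under an error constraint. The aim is to minimize the expected total damage.

Qin, Feng, Yang and Hu [1] studied this problem for identical processes and a known number of anomalies. In their model an anomaly can be confirmed by sampling it, or all anomalies can be confirmed together by clearing the normal processes. The second method *shares evidence*: the same observations support several declarations. Sharing is common in applications. A monitor on a router sees every path through that router, and a sensor sees every site in its field of view. The decision-maker must then weigh an early declaration against observations that will later serve many.

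Work in this area has sought policies that are both asymptotically optimal and computationally cheap. We show that, once evidence is shared, the two goals are in general incompatible, and we determine the exact loss.

### 1.1. Related Work

Sequential testing goes back to Wald [2]. Chernoff [3] added the choice of experiments. For finitely many hypotheses, his asymptotically optimal test needs only a linear program. Cohen and Zhao [4] gave a deterministic test for anomaly detection, and switching costs were included in [5,6]. Logarithmic approximation guarantees for active testing appear in [7]. These works concern a single terminal decision.

The cumulative cost was introduced in [8]. Asymptotically optimal index policies for independent, separately probed processes were obtained in [9], and nonlinear costs were treated in [10]. The DMSC policy of [1] accounts for a known number of anomalies and for switching latency. Its analysis assumes equal and constant cost rates, and [1] leaves unequal and time-varying rates open. Asynchronous decisions are also studied by Xing and Fellouris [11,12].

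The deterministic problem behind our results belongs to scheduling theory. Min-sum set cover has approximation threshold 4 [13]. Its preemptive version, in which sets may be used fractionally, has a 2-approximation [14]. Lindermayr, Liu and Megow [15] obtain $2+\varepsilon$ for polytope scheduling with groups, using the random stretching technique of [16,17]. Their matching lower bound rests on a strengthened Unique Games Conjecture [18]. NP-hardness of $2-\varepsilon$ is known for concurrent open shop [19], where many machines work in parallel. We know of no earlier NP-hardness result with this ratio for preemptive min-sum set cover, which has one divisible resource. Table 1 summarizes the consequences for detection.

**Table 1.** Best ratio attainable efficiently for small error probability and latency.

| Objective and model | Ratio | Source |
|---|---|---|
| Total detection time, finite model | 1 | [3,5] |
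| Cumulative cost, independent anomalies, separate probes, no latency | 1 | [9] |
| Cumulative cost, known number, identical processes | 1 | [1] |
| Cumulative cost, known number, unequal processes | 1 | Theorem 4 |
| Cumulative cost, independent anomalies, overlapping probes | 2, unless NP = RP | Theorems 1 and 2 |

### 1.2. Contributions

Our main result is the tight threshold of Theorems 1 and 2. Both directions hold at a fixed, sufficiently small error probability, with no condition on the size of the system. The policy must therefore learn which processes are abnormal without first visiting every probe. The lower bound rests on a new gap theorem for fractional covering, which also shows that preemptive min-sum set cover is NP-hard to approximate within $2-\varepsilon$.

Theorem 3 identifies the optimal first-order cost of general finite models, including dependent anomalies. Theorem 4 solves the unequal-cost problem raised in [1] for latencies $o(\log(1/\alpha))$.

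Several tools are borrowed. Our planner is the stretching method of [14–17], with the stretch distribution adapted to $p$-th powers. Randomly shifted geometric epochs are standard in latency problems; see [20]. The reduction follows the pattern of Feige's set cover construction [21], and its dummy questions are in the spirit of [22,23]. The new step there is the analysis of fractional schedules through a first-passage inequality. Theorem 4 uses Smith's rule [24] and the cut representation of quadratic functions [25].

### 1.3. Organization

Section 2 formulates the problem. Section 3 presents the policies and the theorems. Section 4 discusses their scope, and Section 5 concludes. The proofs are in Appendix A.

## 2. System Model and Problem Formulation

### 2.1. System Model

Let $\Theta$ be a set of $n$ hypotheses. Each $\theta\in\Theta$ determines which of the $M$ processes are abnormal. Let $\mathrm{Alt}_m(\theta)$ be the set of hypotheses that give process $m$ the other state. We assume that it is nonempty.

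There are $d$ probes. Under $\theta$, each use of probe $u$ yields a fresh observation with density $f_{\theta,u}$. For $\theta'\ne\theta$, let $\zeta=\log(f_{\theta,u}/f_{\theta',u})$ and $D_u(\theta,\theta')=E_\theta\zeta$. We assume that there are constants $0<h\le1\le\Lambda$ such that, for all such pairs:

- **(A1)** $E_\theta\, e^{|\zeta|/\Lambda}\le2$ for every probe.
- **(A2)** Every $D_u(\theta,\theta')$ is either zero or at least $h$, and it is nonzero for some $u$.

Nondegenerate Bernoulli, Poisson and Gaussian models satisfy (A1) for a suitable $\Lambda$. Note that (A1) gives $D_u\le\Lambda$.

An observation takes one time unit, and a change of probe takes $s\ge0$ units. A policy $\Gamma$ selects probes adaptively, possibly at random, and declares the state of process $m$ at a time $\tau_m$. It is *admissible* if, under every $\theta$, each $\tau_m$ is almost surely finite and each declaration is wrong with probability at most $\alpha$. Put $B=\log(1/\alpha)$.

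Fix a positive integer $p$ and weights $c_m(\theta)\ge0$ that vanish for normal processes. For a prior $\pi$, define

$$C_\theta(\Gamma)=E_\theta\sum_m c_m(\theta)\,\tau_m^p,\qquad C(\Gamma)=\sum_\theta\pi(\theta)\,C_\theta(\Gamma).\tag{1}$$

Let $C_\theta^*$ and $C^*$ be their infima over admissible policies. The case $p=1$ is the cumulative cost of [1]. Larger $p$ describes cost rates that grow with time.

Two classes of models will be singled out. In both, process $m$ generates independent samples from $f_m$ if it is normal and from $g_m$ if it is abnormal, and has weight $c_m$ when abnormal. The constants $\Lambda$ and $h$ then refer only to the pairs $(g_m,f_m)$ and $(f_m,g_m)$.

- In an **independent system**, every configuration is a hypothesis. Process $m$ is abnormal with prior probability $\pi_m\ge\pi_0>0$, independently of the others. Each probe is a subset of the processes and returns one sample from each member. Every process belongs to some probe.
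- In a **known-number system**, the hypotheses are all configurations with exactly $L$ anomalies, where $1\le L<M$. Each probe samples one process. The model of [1] is the case of identical processes.

### 2.2. Notations

After $k$ observations, let $N(k)$ be the vector of sample counts of the probes. Let $S_k(\theta,\theta')$ be the sum of the log-likelihood ratios, and put

$$I_k(\theta,\theta')=\sum_uN_u(k)D_u(\theta,\theta').$$

We interpolate $N$ linearly and hold it constant after sampling stops. In the two special classes, $S_m$ denotes the current sum of $\log(g_m/f_m)$ over the samples of process $m$.

A *schedule* is a coordinatewise nondecreasing function $x:[0,\infty)\to\mathbb R_+^d$ with $x(0)=0$ whose total $|x(t)|=\sum_ux_u(t)$ grows at rate at most one. One unit of schedule time represents $B$ observations. Under $\theta$, process $m$ is *settled* at time $t$ if

$$\sum_ux_u(t)D_u(\theta,\theta')\ge1\quad\text{for all }\theta'\in\mathrm{Alt}_m(\theta).\tag{2}$$

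Let $T_m(x)$ be the first such time, and define

$$V_\theta=\inf_x\sum_mc_m(\theta)\,T_m(x)^p,\qquad \bar V=\sum_\theta\pi(\theta)V_\theta,\tag{3}$$

where $x$ ranges over schedules that settle every process. Always $T_m\ge1/\Lambda$. A *sweep*, which gives time $1/h$ to each probe, settles everything in time $d/h$.

In an independent system, only the alternative that flips $m$ matters in (2). An abnormal process is therefore settled when its *evidence*

$$e_m(x,t)=D(g_m\|f_m)\sum_{u\ni m}x_u(t)$$

reaches one. For a set $G$ of processes, let $V(G)$ be the value (3) when all processes are treated as abnormal and only those in $G$ keep their weights. Then $V_\theta=V(G)$, where $G$ is the abnormal set of $\theta$.

A *planner of ratio $\rho$* returns a schedule and times $T_m$ at which (2) holds, with $\sum_mc_mT_m^p$ at most $\rho$ times the infimum. If running time is ignored, planners of every ratio $\rho>1$ exist.

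Computational statements refer to finite observation alphabets and rational data. A policy is *efficient* on a class of models if one randomized algorithm computes each of its moves in time polynomial in the length of the model description, in $B$, and in the number of observations so far. The two special classes are described without listing their hypotheses.

Throughout, $0<\eta\le1/4$ is an accuracy parameter.

## 3. The Scheduled-Evidence Policies

### 3.1. The Planner and the Policies

Fix $\theta$, and choose rational numbers $D'_u\in[D_u/(1+\eta),D_u]$. Let $t_{-1}=0$ and $t_j=(1+\eta)^j/\Lambda$ for $0\le j\le J$, where $t_J$ is the first of these numbers that is at least $2d/(\eta h)$. Consider the linear program

$$\begin{aligned}
\text{minimize }\;&\sum_m c_m(\theta)\sum_{j=0}^J t_j^p\,(z_m^j-z_m^{j-1})\\
\text{subject to }\;&x^{-1}=0,\quad x^j\ge x^{j-1},\quad |x^j|-|x^{j-1}|\le t_j-t_{j-1},\\
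&0=z_m^{-1}\le z_m^0\le\dots\le z_m^J=1,\\
&z_m^j\le\sum_ux_u^jD'_u(\theta,\theta')\quad\text{for all }\theta'\in\mathrm{Alt}_m(\theta).
\end{aligned}\tag{4}$$

For $\beta\in(0,1]$, take the piecewise linear schedule that equals $x^j/\beta$ at time $t_j/\beta$. It settles process $m$ by the time $T_m(\beta)=t_j/\beta$, where $j$ is determined by $z_m^{j-1}<\beta\le z_m^j$. The *LP planner* tries every positive value $z_m^j$ as $\beta$ and returns the cheapest result.

**Lemma 1.** *The LP planner has ratio $(1+\eta)^{3p}(p+1)$. It runs in polynomial time for independent systems and for models whose hypotheses are listed.*

Our first policy applies to every finite model. It estimates the hypothesis and then follows a schedule.

> **Algorithm 1.**
> 1. Take $\lceil\eta B/(d\Lambda)\rceil$ observations from each probe. Run the planner for a maximum likelihood hypothesis, obtaining $x$ and $(T_m)$.
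> 2. Go through the times $T_m\le d/(\eta h)$ in increasing order. For each, visit the probes in turn and raise the count of probe $u$ to at least $\lceil(1+4\eta)Bx_u(T_m)\rceil$.
> 3. Repeat rounds of $\lceil2B/h\rceil$ observations from each probe.
>
> After every observation, let $\tilde\theta$ be a maximum likelihood hypothesis. Declare that $m$ has its state under $\tilde\theta$ as soon as $S_k(\tilde\theta,\theta')\ge B+\log n$ for all $\theta'\in\mathrm{Alt}_m(\tilde\theta)$. Stop when all processes are declared.

In a large system, visiting every probe once may already cost much more than the optimum. Our second policy, for independent systems, avoids this. It interleaves three schedules. A compressed schedule screens the processes, a main schedule confirms the suspects, and a background schedule repairs mistakes. Probes are drawn at random for whole slots, which keeps switching cheap.

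The parameters are $\eta$, an integer $R$, the number $\gamma=\eta2^{-R}$, and a slot length $\nu\le\gamma/\Lambda$. The variable $t$ is schedule time.

> **Algorithm 2.**
> 1. Run the planner for the set of all processes, obtaining $\bar x$ and $(\bar T_m)$. Let $\hat x$ be the schedule that restarts $\bar x$ at times $0,1,2,4,8,\dots$, keeping what it has accumulated.
> 2. Draw $\xi$ uniformly from $\{0,\dots,R-1\}$ and put $r_j=\nu2^{\xi+jR}$ for $j\ge0$. Assign $m$ to block $j$ if $r_j\le\eta\bar T_m<r_{j+1}$.
> 3. At time $r_j$, let $G_j$ be the set of processes in block $j$ with $S_m\ge\eta\gamma B/4$, and run the planner for $G_j$. The main schedule $y$ is idle before $r_0$. During $[r_j,r_{j+1})$ it follows the plan for $G_j$ from its beginning.
> 4. Put $X(t)=(1+6\eta)y(t)+\eta\hat x(t)+\eta\gamma\,\bar x(t/\gamma)$. For $t=0,\nu,2\nu,\dots$, draw probe $u$ with probability
> $$\frac{X_u(t+\nu)-X_u(t)}{(1+8\eta)\nu},$$
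> giving any remaining probability to a fixed probe. Take $\ell=\lceil(1+8\eta)\nu B\rceil$ observations from the probe drawn.
>
> Declare $m$ when $|S_m|$ first reaches $B$, as abnormal if $S_m>0$ and as normal otherwise. Stop when all processes are declared.

Every process receives a block, since $r_0\le\nu2^R\le\eta/\Lambda\le\eta\bar T_m$.

### 3.2. Example

Take $p=1$ and a known-number system with two anomalies of weights $K$ and $1$. Suppose that confirming them directly takes schedule times $1$ and $K^2$, and that clearing all normal processes takes time $K$.

Confirming both directly costs $K^2+K+1$, and exclusion costs $K^2+K$. Confirming the first and obtaining the second by exclusion costs only $2K+1$. Thus, for unequal processes, the better of the two modes in [1] can lose an unbounded factor.

### 3.3. Performance Analysis

#### 3.3.1. Independent Systems

**Theorem 1** (Ratio $p+1$ at every system size). *Fix $p,\pi_0,\Lambda,h$ and $\varepsilon>0$. There are $B_1$ and $\kappa>0$, depending only on these numbers, such that every independent system with $B\ge B_1$ and $s\le\kappa B$ satisfies the following.*

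*(a) $(1-\varepsilon)B^p\bar V\le C^*\le(1+\varepsilon)B^p\bar V$.*

*(b) With the LP planner and suitable parameters, Algorithm 2 is admissible and efficient, and its cost is at most $(p+1+\varepsilon)C^*$.*

**Proof.** Appendix A.1 extracts a schedule from any admissible policy, which gives the lower bound. Appendix A.4 shows that Algorithm 2 nearly preserves the ratio of its planner. ∎

**Theorem 2** (The ratio is tight). *Fix $p$ and $\varepsilon\in(0,1)$. There are $B_2$ and $\kappa'>0$ with the following property. Fix any $\alpha$ and $s$ with $B\ge B_2$ and $s\le\kappa'B$. Unless NP = RP, no efficient admissible policy has cost at most $(p+1-\varepsilon)C^*$ on all independent systems with*

$$\pi_m=\tfrac12,\qquad c_m=1,\qquad f_m=\mathrm{Bernoulli}(\tfrac14),\qquad g_m=\mathrm{Bernoulli}(\tfrac34).$$

**Proof.** Appendix A.5 proves a gap theorem for fractional covering. Appendix A.6 shows that simulating such a policy would decide the gap problem. ∎

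#### 3.3.2. Dependent Anomalies

For a finite model satisfying (A1) and (A2), put

$$B_0=\frac{64d\Lambda^3}{\eta^2h^2}\log\left[\frac{4n}{\eta}\Big(\frac{4d\Lambda}{\eta h}\Big)^p\right]+\frac{d\Lambda\,\big(2+s(M+1)\big)}{\eta}.\tag{5}$$

In the next two theorems, the constants in $O(\eta)$ depend only on $p$.

**Theorem 3** (General finite models).

*(a) Let $B\ge B_0$. Every admissible policy has $C_\theta\ge(1-O(\eta))B^pV_\theta$ for all $\theta$. With a planner of ratio $\rho$, Algorithm 1 is admissible and has $C_\theta\le(1+O(\eta))\rho B^pV_\theta$ for all $\theta$. In particular, $C^*_\theta/B^p\to V_\theta$ for a fixed model as $\alpha\to0$ with $s=o(B)$.*

*(b) If the hypotheses are listed and $B\ge B_0$, Algorithm 1 with the LP planner is efficient and has $C_\theta\le(p+1+O(\eta))C_\theta^*$ for all $\theta$.*

*(c) For every $\varepsilon\in(0,1)$, it is NP-hard to approximate $V_\theta$ within $p+1-\varepsilon$. This holds even if each probe samples one process, all processes share the same two laws, all anomalies have weight one, and all listed hypotheses have the same number of anomalies.*

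**Proof.** See Appendices A.1 and A.3 for (a) and (b), and Appendix A.6 for (c). ∎

The models in (c) differ from that of [1] only in that some sets of $L$ processes are ruled out in advance. When none is ruled out, the problem is tractable.

**Theorem 4** (Known number, unequal processes). *Consider a known-number system with $p=1$, and identify $\theta$ with its abnormal set. Put $a_i=1/D(g_i\|f_i)$ and $b=\sum_{j\notin\theta}1/D(f_j\|g_j)$. Then $V_\theta=\min_{A\subseteq\theta}\Phi(A)$, where*

$$\Phi(A)=\sum_{i\in A}a_ic_i+\sum_{\substack{i,j\in A\\ i<j}}\min(a_ic_j,a_jc_i)+\Big(b+\sum_{i\in A}a_i\Big)\sum_{j\in\theta\setminus A}c_j.\tag{6}$$

*A minimizer is found by one minimum cut in a graph with $L+2$ vertices. With this planner, Algorithm 1 is efficient and has $C_\theta\le(1+O(\eta))C_\theta^*$ for all $\theta$ whenever $B\ge B_0$.*

**Proof.** See Appendix A.7. The optimal schedule confirms the members of $A$ in nonincreasing order of $c_i/a_i$ and obtains the other anomalies by exclusion. ∎

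## 4. Discussion

For identical processes, (6) is a concave function of $|A|$. Its minimum is therefore

$$c\cdot\min\left\{\frac{L(L+1)}{2D(g\|f)},\ \frac{L(M-L)}{D(f\|g)}\right\},$$

which is the constant in [1]. This explains why two modes suffice there.

The factor two has a simple meaning. In the hard instances, the best schedule settles processes at a steady rate until some time $T$, so the mean settling time is $T/2$. Finding a schedule with mean time appreciably below $T$ would solve an NP-hard problem. For $p$-th powers, the corresponding values are $T^p/(p+1)$ and $T^p$.

Our results concern the small-latency scenario of [1]. They do not cover $s=\kappa B$ with $\kappa$ large, and Theorem 1 is not uniform as $\pi_0\to0$. The proof gives a very large $B_1$ and a very small $\kappa$, and we make no claim about performance at moderate error probabilities.

## 5. Conclusions

For small error probabilities and switching latencies, cumulative-cost detection is governed by a fractional scheduling problem. For independent anomalies with overlapping probes and priors bounded away from zero, efficient policies come within a factor $2+\varepsilon$ of the optimum. They cannot achieve $2-\varepsilon$ unless NP = RP. A known number of anomalies with single-process probes remains exactly solvable to first order. It is open how the threshold depends on $s/B$ when this ratio is not small.

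## Appendix A. Proofs of the Theorems

We repeatedly use Ville's inequality: a nonnegative supermartingale that starts at one ever reaches $e^z$ with probability at most $e^{-z}$.

### Appendix A.1. The Lower Bound on the Cumulative Cost

**Lemma A1.** *Let the pair $\theta,\theta'$ satisfy (A1) and (A2). For every policy and every $z\ge0$,*

$$\Pr_\theta\Big(\sup_k\big(|S_k-I_k|-\eta I_k\big)>z\Big)\le2e^{-\eta hz/\Lambda^2}.$$

**Proof.** Put $\lambda=\eta h/\Lambda^2$, so that $\lambda\Lambda\le1$. By (A1), $\sum_{j\ge1}E|\zeta|^j/(j!\Lambda^j)\le1$. An increment with mean $D\ge h$ therefore satisfies

$$Ee^{\pm\lambda\zeta}\le1\pm\lambda D+\lambda^2\Lambda^2\le e^{\pm\lambda D+\lambda\eta D}.$$

If $D=0$, then $\zeta=0$ and the final bound still holds. Hence $\exp(\pm\lambda(S_k-I_k)-\lambda\eta I_k)$ are supermartingales, and Ville's inequality applies. ∎

**Lemma A2.** *Let $\Gamma$ be admissible, and let $k_m$ be the number of observations taken by time $\tau_m$. If $\theta'\in\mathrm{Alt}_m(\theta)$ and the pair satisfies (A1) and (A2), then*

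$$\Pr_\theta\Big(I_{k_m}<\frac B{1+\eta}\Big)\le q:=4\exp\Big(-\frac{\eta^2hB}{64\Lambda^2}\Big).$$

**Proof.** Apply Lemma A1 with $\eta/8$ in place of $\eta$ and $z=\eta B/8$. Outside an event of probability at most $q/2$, the inequality $I_{k_m}<B/(1+\eta)\le(1-\eta/2)B$ implies $S_{k_m}\le(1-\eta/4)B$.

A declaration that is correct under $\theta$ is wrong under $\theta'$. By a change of measure, the probability under $\theta$ of a correct declaration with $S_{k_m}\le(1-\eta/4)B$ is at most $e^{(1-\eta/4)B}\alpha=e^{-\eta B/4}\le q/4$. A wrong declaration has probability at most $\alpha\le q/4$. ∎

**Lemma A3.** *Put $n'=n$ in general, and $n'=1$ for independent systems. Every admissible policy satisfies*

$$C_\theta(\Gamma)\ge\big[(1+2\eta)^{-p}-n'q\,\eta^{-p}\big]B^pV_\theta.$$

**Proof.** Let $x^0$ be any schedule that settles all processes. From a run of $\Gamma$ under $\theta$, define a schedule by

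$$x\big((1+2\eta)t\big)=(1+\eta)N(Bt)/B+x^0(\eta t).$$

Always $T_m(x)\le(1+2\eta)T_m(x^0)/\eta$. At most $n'$ alternatives matter in (2), and $k_m\le\tau_m$. By Lemma A2, we therefore have $T_m(x)\le(1+2\eta)\tau_m/B$ with probability at least $1-n'q$. Every realization of $x$ costs at least $V_\theta$, so

$$V_\theta\le(1+2\eta)^p\Big[B^{-p}C_\theta(\Gamma)+n'q\,\eta^{-p}\sum_mc_m(\theta)T_m(x^0)^p\Big].$$

Take the infimum over $x^0$. ∎

### Appendix A.2. Proof of Lemma 1

Take any schedule that settles all processes. Cut it at time $d/(\eta h)$ and append a sweep. This increases each settling time by a factor of at most $1+\eta$.

Now multiply all times and amounts by $1+\eta$. The result satisfies (2) with $D'$ in place of $D$, at times at most $(1+\eta)^2d/(\eta h)\le t_J$. Round these times up to the grid, and let $z_m^j$ indicate that the rounded time of $m$ is at most $t_j$. This gives a feasible solution of (4). Hence its optimal value satisfies $\mathrm{LP}\le(1+\eta)^{3p}V_\theta$.

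For an optimal solution, put $\Psi(\beta)=\sum_mc_mT_m(\beta)^p$. Then

$$\int_0^1(p+1)\beta^p\,\Psi(\beta)\,d\beta=(p+1)\,\mathrm{LP}.$$

Since $(p+1)\beta^p$ is a probability density, some $\beta$ has $\Psi(\beta)\le(p+1)\mathrm{LP}$. Between consecutive values $z<z'$ of the variables $z_m^j$, the function $\Psi$ is nonincreasing on $(z,z']$. The planner therefore finds its minimum.

The grid has $O(\eta^{-1}\log(d\Lambda/(\eta h)))$ points, and an independent system needs only one alternative per process. Thus (4) has polynomial size. ∎

### Appendix A.3. The Cumulative Cost of Algorithm 1

A wrong declaration under $\theta$ requires $S_k(\theta',\theta)\ge B+\log n$ for some $k$ and some $\theta'$. By Ville's inequality, this has probability at most $\alpha$.

Let $B\ge B_0$. Let $Z$ be the maximum over $\theta'\neq\theta$ of the supremum in Lemma A1. Then $\Pr(Z>z)\le2ne^{-\lambda z}$ with $\lambda=\eta h/\Lambda^2$, and $S_k\ge(1-\eta)I_k-Z$ for all $k$ and $\theta'$.

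By (5), $\log n\le\eta B$. Thus process $m$ has been declared once $S_k(\theta,\theta')\ge(1+\eta)B$ for all $\theta'\in\mathrm{Alt}_m(\theta)$. Indeed, $\tilde\theta$ then agrees with $\theta$ on $m$ and is at least as likely.

Steps 1 and 2 use at most $d(M+1)$ switches. By (5), the pass of Step 2 for a time $T$ ends by

$$(1+4\eta)BT+\eta B/\Lambda+2d+sd(M+1)\le(1+4\eta)BT+2\eta B/\Lambda.$$

A round of Step 3 takes time at most $3dB/h$ and adds at least $2B$ to every $I_k(\theta,\theta')$.

Let $T_m$ be the planner's times for the true $\theta$, and put $z_0=\eta hB/(2d\Lambda)\le\eta B$. Suppose first that $Z\le z_0$. After Step 1, every $I_k$ is at least $2z_0$, so the estimate is correct. There are two cases.

- If $T_m\le d/(\eta h)$, its pass gives $S_k\ge(1-\eta)(1+4\eta)B-\eta B\ge(1+\eta)B$ on $\mathrm{Alt}_m(\theta)$.
- Otherwise, the first round of Step 3 gives the same bound.

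Since $T_m\ge1/\Lambda$, both cases yield $\tau_m\le(1+9\eta)BT_m$.

For arbitrary $Z$, at most $\lceil1+Z/B\rceil$ rounds are needed. Hence

$$\tau_m\le\frac{dB}{\eta h}\Big(4+\frac ZB\Big)\le\frac{d\Lambda}{\eta h}\Big(4+\frac ZB\Big)BT_m.$$

In particular, the policy is admissible. By (5), $p/(4B)\le\lambda/2$, so

$$E\big[(4+Z/B)^p;\,Z>z_0\big]\le4^pE\big[e^{\lambda Z/2};\,Z>z_0\big]\le4^p\cdot4ne^{-\lambda z_0/2}\le\eta\Big(\frac{\eta h}{d\Lambda}\Big)^p.$$

It follows that $E\tau_m^p\le\big((1+9\eta)^p+\eta\big)B^pT_m^p$. This is the upper bound in Theorem 3(a).

Condition (5) also gives $nq\le\eta^{p+1}$, so Lemma A3 gives the lower bound. For a fixed model and fixed $\eta$, the condition $B\ge B_0$ eventually holds when $s=o(B)$, which proves the limit. Part (b) follows from Lemma 1. ∎

### Appendix A.4. The Cumulative Cost of Algorithm 2

Here we identify $\theta$ with its abnormal set. Constants in $O(\eta)$ depend only on $p$ and $\pi_0$.

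**Lemma A4.** *$V(\{1,\dots,M\})\le C_0\bar V$, where $C_0=\sum_{i\ge1}(i(i+1))^p(1-\pi_0)^{i-1}$.*

**Proof.** Draw $\theta_1,\theta_2,\dots$ independently from the prior, and let $x^i$ be a nearly optimal schedule for $\theta_i$. Then $x(t)=\sum_ix^i\big(t/(i(i+1))\big)$ is a schedule. It settles $m$ by time $i(i+1)T_m(x^i)$, where $i$ is the first index with $m\in\theta_i$.

The event $m\notin\theta_1\cup\dots\cup\theta_{i-1}$ is independent of $\theta_i$ and has probability at most $(1-\pi_0)^{i-1}$. Taking the expected cost of $x$ proves the lemma. ∎

Let the planner have ratio $\rho\le2^p(p+1)$, and put $\bar W=\sum_mc_m\bar T_m^p$. Then $\bar W\le\rho C_0\bar V$. For the analysis, let Algorithm 2 continue sampling forever.

**Admissibility.** Ville's inequality bounds both error probabilities by $\alpha$. The background schedule makes the conditional probabilities of observing any given process sum to infinity. By the conditional Borel–Cantelli lemma, every process is sampled infinitely often, so every declaration occurs.

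**Evidence and likelihood.** Fix $\theta$ and an abnormal $m$. At the end $t$ of a slot, let $H(t)$ count the slots that observed $m$, and let $K(t)$ be the sum of their conditional probabilities over all slots so far.

A Bernoulli variable $\chi$ with mean $a$ satisfies $Ee^{-\eta\chi}\le e^{-\eta(1-\eta)a}$. By Ville's inequality, $H\ge(1-\eta)K-Z'$ at all slot ends, where $Z'\ge0$ and $\Pr(Z'>z)\le e^{-\eta z}$.

Lemma A1, for the alternative that flips $m$, gives $S_m\ge(1-\eta)D(g_m\|f_m)\,\ell H-Z$, where $Z$ is the supremum in that lemma. Step 4 gives $D(g_m\|f_m)\,\ell K(t)\ge B\,e_m(X,t)$. Consequently, at every slot end,

$$S_m/B\ge(1-2\eta)\,e_m(X,t)-\Delta_m,\qquad\Delta_m=(\Lambda\ell Z'+Z)/B.\tag{7}$$

If $\nu B\ge1$, then $\ell\le4\nu B$, and

$$\Pr(\Delta_m>z)\le3e^{-\omega z},\qquad\omega=\min\Big\{\frac{\eta}{8\Lambda\nu},\frac{\eta hB}{2\Lambda^2}\Big\}.\tag{8}$$

We can make $\omega$ as large as we wish by taking $\nu$ small and then $B$ large.

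**The background schedule.** Let $\sigma_m$ be the first slot end, in schedule time, at which $S_m\ge B$. Every interval $[2^i,2^{i+1}]$ with $i\ge0$ and $2^i\ge\bar T_m$ adds at least one to $e_m(\hat x,\cdot)$. The first such interval starts by time $2\Lambda\bar T_m$. Hence $e_m(\hat x,2^{j+1}\Lambda\bar T_m)\ge j$.

Take $j=\lceil2(1+\Delta_m)/\eta\rceil$ in (7), and put $A=2^{2+4/\eta}\Lambda$. We obtain

$$\sigma_m\le A\bar T_m+\nu\ \text{ if }\Delta_m\le1,\qquad\sigma_m\le2A\,4^{\Delta_m/\eta}\,\bar T_m\ \text{ always}.\tag{9}$$

**Regular processes.** Call an abnormal $m$ in block $j$ *regular* if $\Delta_m\le\eta\gamma/4$ and $r_{j+1}\ge A\bar T_m$.

Since $r_j>\gamma\bar T_m$, the compressed schedule gives $e_m(X,r_j)\ge\eta\gamma$. By (7), a regular process therefore belongs to $G_j$. Let $T_m$ be its time in the plan for $G_j$.

If $r_j+T_m\le r_{j+1}$, the main schedule supplies evidence $1+6\eta$ by time $r_j+T_m$. This suffices in (7), because $(1-2\eta)(1+6\eta)-\eta\ge1$. Otherwise $r_j+T_m>A\bar T_m$, and (9) applies. In both cases,

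$$\sigma_m\le r_j+T_m+\nu\le T_m+2\eta\bar T_m.\tag{10}$$

**Irregular processes.** The interval $(\eta\bar T_m,A\bar T_m)$ contains at most $1+\log_2(A/\eta)$ numbers of the form $\nu2^i$. Each is an epoch boundary with probability at most $1/R$. So an abnormal process is irregular with probability at most

$$\frac{1+\log_2(A/\eta)}R+3e^{-\omega\eta\gamma/4}.$$

By (8), $E\,4^{2p\Delta_m/\eta}\le4$ for large $\omega$. Choose first $R$ and then $\omega$ large. The Cauchy–Schwarz inequality and (9) give

$$E_\theta\big[\sigma_m^p;\ m\text{ irregular}\big]\le\eta^p\,\bar T_m^p.\tag{11}$$

**The planned cost.** Put $G=\bigcup_jG_j$. The sets $G_j$ are disjoint, and one schedule for $G$ serves each of them. Therefore

$$\sum_{m\in G}c_mT_m^p\le\rho\sum_jV(G_j)\le\rho V(G).$$

Sharing time between a schedule for $\theta$ and $\bar x$ in the proportion $1:\eta$ gives

$$V(G)\le(1+\eta)^pV_\theta+(1+1/\eta)^p\sum_{m\in G\setminus\theta}c_m\bar T_m^p.$$

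By Ville's inequality, a normal process enters $G$ with probability at most $e^{-\eta\gamma B/4}$. For large $B$, we conclude that

$$E\,V(G)\le(1+\eta)^p\bar V+\eta\bar W\le(1+O(\eta))\bar V.\tag{12}$$

**Conclusion.** Put $\kappa=\eta\nu/2$ and require $B\ge2/(\eta\nu)$. If $s\le\kappa B$, a slot takes real time at most $\ell+s\le(1+9\eta)\nu B$. Hence $\tau_m\le(1+9\eta)B\sigma_m$ for abnormal $m$.

Apply Minkowski's inequality to the norm $\big(E\sum_{m\in\theta}c_m|\cdot|^p\big)^{1/p}$. By (10)–(12),

$$C(\Gamma)^{1/p}\le(1+9\eta)B\Big[\big(\rho\,E\,V(G)\big)^{1/p}+3\eta\bar W^{1/p}\Big]\le(1+O(\eta))B\,(\rho\bar V)^{1/p}.$$

None of the parameters depends on $M$, $d$ or the weights. Lemma A3 with $n'=1$ gives $C^*\ge(1-O(\eta))B^p\bar V$ once $q\le\eta^{p+1}$. For small $\eta$, a planner of ratio $1+\eta$ now proves Theorem 1(a), and the LP planner proves Theorem 1(b). ∎

### Appendix A.5. A Gap Theorem for Fractional Covering

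In this section and the next, $k\ge11$ is an integer and $\eta=1/k$. Consider a set system and a schedule with one coordinate per set. The *load* of a point at time $t$ is the sum of the coordinates of the sets that contain it. Given an integer $Q$, define

$$\hat T_i=\min\big\{kQ,\ \inf\{t:\text{ point }i\text{ has load at least }1-\eta\}\big\}.$$

**Lemma A5** (Gap theorem). *For every fixed $k$, given a set system and an integer $Q\ge k$, it is NP-hard to distinguish the following cases.*

- *Yes: the points can be partitioned into $Q$ classes of equal size, each contained in a set.*
- *No: for every schedule, the average of $\hat T_i$ over the points is at least $(1-9\eta)Q$.*

In the Yes case, give one time unit to each of the $Q$ sets in turn. The average $p$-th power of the time at which a point reaches load one is then at most

$$\frac1Q\sum_{i=1}^Qi^p\le\Big(\frac1{p+1}+\eta\Big)Q^p.\tag{13}$$

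Preemptive min-sum set cover asks to minimize this average for $p=1$. Lemma A5 thus shows that it is NP-hard to approximate within $2-\varepsilon$.

The proof needs two lemmas.

**Lemma A6** (First passage). *Let $Y_1,\dots,Y_k$ be i.i.d., bounded, continuous, nondecreasing processes on $[0,H]$ that start at zero. Put $\mu(t)=kEY_1(t)$. Let $T$ be the first time their sum reaches $b>0$, or $H$ if it never does. Then*

$$E\mu(T)\ge\frac{k}{k+1}\,b\,\Pr(T<H).$$

**Proof.** Add an independent copy $Y_{k+1}$. Define $T^{(j)}$ like $T$, but from the $k$ processes other than $Y_j$. Define $T'$ from all $k+1$ processes. Then $T'\le T^{(j)}$ for every $j$, and $T^{(k+1)}=T$. On the event $T<H$,

$$b\le\sum_{j=1}^{k+1}Y_j(T')\le\sum_{j=1}^{k+1}Y_j\big(T^{(j)}\big).$$

The time $T^{(j)}$ is independent of $Y_j$ and has the law of $T$. Each term on the right therefore has mean $E\mu(T)/k$. ∎

A *projection game* consists of a biregular bipartite multigraph on $U\cup W$, label sets $\Sigma_U$ and $\Sigma$, and a map $\mathrm{pr}_e:\Sigma_U\to\Sigma$ for each edge. A labeling $\psi$ satisfies the edge $e=(u,v)$ if $\mathrm{pr}_e(\psi(u))=\psi(v)$. The *value* of the game is the largest fraction of edges that one labeling satisfies.

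We use the following consequence of the PCP theorem [26] and parallel repetition [27]; see [21] for regularity. For every $\delta>0$, it is NP-hard to distinguish value one from value at most $\delta$, for games whose label sets have size depending only on $\delta$.

**Lemma A7.** *This remains true for games with $|U|\ge1/\delta$ in which, for a uniform edge $(u,v)$ and every $\varphi:U\to\mathbb R$,*

$$\operatorname{Var}\big(E[\varphi(u)\mid v]\big)\le\delta\operatorname{Var}\varphi(u).\tag{14}$$

**Proof.** Start with a game whose left side $U_0$ has at least two vertices, and put $r=\lceil1/\delta\rceil$. Let $U=U_0^r$, with $r$-tuples of old labels as its labels. For every old edge $e=(u_0,v)$, every position $i$, and every tuple $u$ with $u_i=u_0$, create an edge $(u,v)$ with the map $a\mapsto\mathrm{pr}_e(a_i)$.

The new game is biregular, has polynomial size, and has value one if the old game does. Conversely, take a labeling of the new game. Choose $i$ and the other $r-1$ coordinates uniformly, and give $u_0$ the $i$-th component of the label of the resulting tuple. In expectation, this satisfies the same fraction of old edges. So the value does not increase.

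For (14), assume $E\varphi=0$ and put $\varphi_i(u_0)=E[\varphi(u)\mid u_i=u_0]$. The variables $\varphi_i(u_i)$ are projections of $\varphi$ onto mutually orthogonal subspaces, so $\sum_iE\varphi_i^2\le E\varphi^2$. Moreover,

$$E[\varphi(u)\mid v]=E\Big[\frac1r\sum_i\varphi_i(u_0)\,\Big|\,v\Big].$$

By Jensen's inequality, its mean square is at most $r^{-1}\sum_iE\varphi_i^2\le\delta E\varphi^2$. ∎

**Proof of Lemma A5.** Apply Lemma A7 with $\delta=k^{-14}$, and put $Q=|U|$.

There is one set for each pair $(u,a)\in U\times\Sigma_U$. A point is a tuple $(v,e_1,\dots,e_k,w)$, where $v\in W$, each $e_j=(u_j,v)$ is an edge at $v$, and $w$ is a function from $\Sigma$ to $\{1,\dots,k\}$. The point lies in the set $(u,a)$ if, for some $j$,

$$u=u_j\quad\text{and}\quad w(\mathrm{pr}_{e_j}(a))=j.$$

The system has polynomial size. For a uniform point, $v$ is uniform, the edges are independent and uniform given $v$, and $w$ is uniform and independent of them.

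*Value one.* Let $\psi$ satisfy every edge. Assign a point to the vertex $u_j$ with $j=w(\psi(v))$. The point lies in the set $(u_j,\psi(u_j))$. For a uniform point, the assigned vertex is uniform on $U$. This gives the required partition.

*Value at most $\delta$.* Fix a schedule $x$, and let probabilities refer to a uniform point. For $0\le t\le k$, put $m(u,t)=\sum_ax_{u,a}(Qt)$. Its average over $u$ is at most $t$.

*Step 1: heavy vertices.* Call $u$ heavy if $m(u,k)>k^4$. At most a fraction $k^{-3}$ of the vertices are heavy. Set all their coordinates to zero. This affects a uniform point with probability at most $k^{-2}$, and afterwards $m\le k^4$. For the modified schedule, put

$$y_{j\sigma}(t)=\sum_{a:\,\mathrm{pr}_{e_j}(a)=\sigma}x_{u_j,a}(Qt),\qquad Z(t)=\sum_{j,\sigma}y_{j\sigma}(t)\,\mathbf 1\{w(\sigma)=j\}.$$

The modified load at time $Qt$ is at most $Z(t)$.

*Step 2: collisions are rare.* Fix $t$. Label all vertices independently. Give $u$ the label $a$ with probability $x_{u,a}(Qt)/k^4$, give $v$ the label $\sigma$ with probability $E[y_{1\sigma}\mid v]/k^4$, and distribute any remaining probability arbitrarily.

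The expected fraction of satisfied edges is at least $k^{-8}E\sum_\sigma E[y_{1\sigma}\mid v]^2$, and it is at most $\delta$. The edges $e_j$ are conditionally independent given $v$, so

$$E\sum_\sigma y_{j\sigma}y_{j'\sigma}\le k^8\delta=k^{-6}\qquad(j\ne j').\tag{15}$$

*Step 3: decoupling.* Let $\chi_{j\sigma}$ be independent Bernoulli variables with mean $1/k$, independent of $v$ and the edges. Define $Y_j(t)=\sum_\sigma y_{j\sigma}(t)\chi_{j\sigma}$. Given $v$, these processes are i.i.d., continuous and nondecreasing, and

$$kE[Y_j(t)\mid v]=\mu_v(t):=E[m(u,t)\mid v].$$

For one fixed $t$, couple them with $w$ as follows. Condition on $v$ and the edges, and let $j(\sigma)$ maximize $y_{j\sigma}(t)$. Put $\chi_{j(\sigma)\sigma}=\mathbf 1\{w(\sigma)=j(\sigma)\}$, and draw the other variables afresh. The $\chi_{j\sigma}$ then have the required joint law.

The difference $Z-\sum_jY_j$ is a sum over $\sigma$ of conditionally independent centered terms. The square of the term for $\sigma$ is at most

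$$\Big(\sum_{j\ne j(\sigma)}y_{j\sigma}\Big)^2\le\sum_{j\ne j'}y_{j\sigma}y_{j'\sigma}.$$

Here the last sum is over ordered pairs, and we used $y_{j\sigma}^2\le y_{j\sigma}y_{j(\sigma)\sigma}$. By (15), the difference has mean square at most $k^{-4}$. It therefore exceeds $\eta$ with probability at most $k^{-2}$. Together with Step 1, this gives, for the original schedule,

$$\Pr(\text{load at time }Qt<1-\eta)\ge\Pr\Big(\sum_jY_j(t)<1-2\eta\Big)-2k^{-2}.\tag{16}$$

This inequality involves only marginal laws, so it holds for every $t\in[0,k]$.

*Step 4: effort is spread evenly.* The mean of $\mu_v(t)$ is at most $t$. By (14), its variance is at most $k^8\delta=k^{-6}$. Hence $\Pr(\mu_v(t)>t+\eta)\le k^{-4}$. Take a union bound over the $k^2$ times $\eta,2\eta,\dots,k$, and use monotonicity. For at least a fraction $1-\eta$ of the vertices $v$,

$$\mu_v(t)\le t+2\eta\quad\text{for all }t\in[0,k].$$

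*Step 5: first passage.* Fix such a $v$, and apply Lemma A6 with $H=k$ and $b=1-2\eta$. If $E[T\mid v]\le1$, Markov's inequality gives $\Pr(T<k\mid v)\ge1-\eta$, and therefore

$$E[T\mid v]+2\eta\ge(1-\eta)^2(1-2\eta)\ge1-4\eta.$$

So $E[T\mid v]\ge1-6\eta$ in every case. Integrating (16) over $[0,k]$, we obtain

$$E\hat T_i/Q\ge ET-2\eta\ge(1-\eta)(1-6\eta)-2\eta\ge1-9\eta.\qquad∎$$

### Appendix A.6. Proofs of Theorems 2 and 3(c)

Take an instance of Lemma A5 with $P$ points and $J$ sets. Delete empty sets. We may assume that every point lies in a set, since otherwise the instance is not a Yes instance. For the two Bernoulli laws of Theorem 2, both divergences equal $D=\frac12\log3$. Constants in $O(\eta)$ depend only on $p$, and $\eta$ is chosen small in terms of $p$ and $\varepsilon$.

**Proof of Theorem 2.** Create $r=\lceil2k^2\log(kP)\rceil$ processes for each point. For each set, create a probe that observes all processes of its points. Let $\mathcal G$ be the event that every point has at least $(1-\eta)r/2$ abnormal processes. By Hoeffding's inequality, $\Pr(\mathcal G)\ge1-\eta$.

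Choose $B_2$ and $\kappa'$ so that Theorem 1(a) holds with accuracy $\eta$, that $q\le\eta^{p+1}$, and that $b=\lfloor B/D\rfloor$ is at least $k$.

Suppose that a policy $\Gamma$ as in the theorem exists. Draw $\theta$ from the prior and simulate the first $bkQ$ observations of $\Gamma$. Form the schedule $x(t)=N(bt)/b$ on $[0,kQ]$. Accept if the average of $\hat T_i^p$ over the points is less than $(1-9\eta)^pQ^p$. This takes polynomial time. By Jensen's inequality, a No instance is never accepted.

For a Yes instance, (13) and Theorem 1(a) give

$$C(\Gamma)\le(p+1-\varepsilon)(1+\eta)\,\frac{rP}2\Big(\frac{BQ}D\Big)^p\Big(\frac1{p+1}+\eta\Big).$$

Let $m$ be an abnormal process, and let $i(m)$ be its point. By Lemma A2, with probability at least $1-q$ it has been sampled at least $(1-\eta)b$ times by $\tau_m$. In that event $\hat T_{i(m)}\le\tau_m/b$. Always $\hat T_{i(m)}\le kQ$. Hence

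$$E\sum_{m\text{ abnormal}}\hat T_{i(m)}^p\le\frac{C(\Gamma)}{b^p}+q\,rP(kQ)^p\le\frac{rP}2\,Q^p\Big(1-\frac\varepsilon{p+1}+O(\eta)\Big).$$

If $\mathcal G$ occurs and the algorithm rejects, the sum on the left is at least $(1-\eta)(1-9\eta)^p\,rPQ^p/2$. By Markov's inequality, the algorithm accepts with probability at least $\varepsilon/(p+1)-O(\eta)$, a positive constant. Thus NP = RP. ∎

**Proof of Theorem 3(c).** Repeat all points equally often, so that $P\ge k^4(Q+J)$. This preserves both cases of Lemma A5. Create one process for each set and one for each point. For a point $i$ that lies in $d_i$ sets, also create $d_i+1$ *spare* processes. Each probe samples one process.

Under $\theta_0$, the set and point processes are abnormal, and the spare processes are normal. For each point $i$, the hypothesis $\theta_i$ reverses the states of process $i$, of the sets containing $i$, and of the spares of $i$. Every hypothesis has $P+J$ anomalies.

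Measure times and amounts in units of $1/D$, and work under $\theta_0$. The only alternative for point $i$ is $\theta_i$. So $i$ is settled when its load plus its *private time*, spent on $i$ and its spares, reaches one. A set process is settled once all its points are, and a spare is settled together with its point.

In the Yes case, (13) gives

$$V_{\theta_0}\le PQ^p\Big(\frac1{p+1}+\eta\Big)+JQ^p\le PQ^p\Big(\frac1{p+1}+2\eta\Big).$$

In the No case, take any schedule. At most $k^2Q$ points receive private time $\eta$ or more by time $kQ$. Every other point has $T_i\ge\hat T_i$. The average of $T_i$ is therefore at least

$$(1-9\eta)Q-\frac{k^2Q\cdot kQ}P\ge(1-10\eta)Q.$$

By Jensen's inequality, $V_{\theta_0}\ge PQ^p(1-10\eta)^p$. The ratio of the two bounds tends to $p+1$ as $\eta\to0$. ∎

### Appendix A.7. Proof of Theorem 4

For $j\notin\theta$, put $b_j=1/D(f_j\|g_j)$, and let $Y(t)=\min_{j\notin\theta}x_j(t)/b_j$. Every alternative that makes an anomaly $i$ normal also makes some normal process abnormal, and every such swap is itself a hypothesis. Thus $i$ is settled exactly when

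$$x_i(t)/a_i+Y(t)\ge1.$$

*Upper bound.* Give time $a_i$ to each $i\in A$, in nonincreasing order of $c_i/a_i$. Then give time $b_j$ to each normal process. This settles every process and costs at most $\Phi(A)$.

*Lower bound.* Take any schedule that settles all processes, and number the anomalies so that $T_1\le\dots\le T_L$. Put $y_i=\min\{1,Y(T_i)\}$. By time $T_i$, each anomaly $l\le i$ has received at least $a_l(1-y_l)$, and the normal processes have received at least $by_i$ in total. Hence

$$\sum_ic_iT_i\ge\sum_ic_i\Big[\sum_{l\le i}a_l(1-y_l)+by_i\Big].$$

The right side is affine on the simplex $0\le y_1\le\dots\le y_L\le1$. It is minimized at a vertex $y_i=\mathbf 1\{i>r\}$, with $0\le r\le L$. Its value there is

$$\sum_{l\le i\le r}a_lc_i+\Big(b+\sum_{l\le r}a_l\Big)\sum_{i>r}c_i\ \ge\ \Phi(\{1,\dots,r\}).$$

This proves $V_\theta=\min_A\Phi(A)$.

*The cut.* Renumber the anomalies in nonincreasing order of $c_i/a_i$, so that $a_ic_j\le a_jc_i$ for $i<j$. Checking the four possibilities for each pair gives

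$$\Phi(A)=\sum_{i\in A}a_i\sum_{j\ge i}c_j+b\sum_{j\notin A}c_j+\sum_{\substack{i<j\\ j\in A,\ i\notin A}}a_jc_i,$$

where all indices range over the anomalies. Build a network on the anomalies, a source and a sink, with these arcs:

- from $i$ to the sink, with capacity $a_i\sum_{j\ge i}c_j$;
- from the source to $j$, with capacity $bc_j$;
- from $j$ to $i$ for $i<j$, with capacity $a_jc_i$.

Then $\Phi(A)$ is the capacity of the cut whose source side consists of the source and $A$. Rounding each $a_i$ and $b_j$ up to a rational number within a factor $1+\eta$ gives a polynomial-time planner of ratio $1+\eta$.

Finally, a maximum likelihood hypothesis consists of the $L$ processes with the largest $S_m$, and its most likely alternative for each process is obtained by one swap. Algorithm 1 is therefore efficient. Its cost bound follows from Theorem 3(a). ∎
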